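# Order-Sharp Variance Bounds for Gaussian Level Crossings and Kernel Estimation of Local Bandwidth

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how small the variance of the number of level crossings can be when the spectrum of a stationary Gaussian signal is chosen freely. The signals have zero mean, unit variance and finite nonzero mean bandwidth. We show that the infimum of the long-run variance-to-mean ratio at the level $u$ is $\min(1,u^2)$ up to absolute constant factors, and that it tends to 2 as $|u|\to\infty$. The lower bound of order $\min(1,u^2)$ holds on every observation interval and needs no mixing condition. An explicit narrowband signal attains this order at small levels. We apply the bounds to the nonnegative-kernel estimate of a smooth local bandwidth, at a fixed nonzero level and an interior point of nonzero curvature. Its best asymptotic mean squared error over Gaussian inputs has order $(\min(1,u^2)/\alpha_u)^{4/5}$, where $\alpha_u$ is the crossing rate. At high levels, the Poisson variance formula previously stated for this estimate fails for every input.**

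## I. Introduction

Level-crossing sampling produces many samples where a signal varies quickly and few where it varies slowly. Counting the samples therefore gives an estimate of bandwidth [1], [2]. Pawlak, Rzepka and Miśkowicz [1] study a time-warped signal $X(t)=Z(\theta(t))$, where $Z$ is stationary and Gaussian. They recover the local bandwidth $\Omega=\theta'$ by kernel smoothing of the crossings of a level $u$, and they state an error of order $\alpha_u^{-4/5}$, where $\alpha_u$ is the crossing rate of $Z$.

Their error formula depends on the input $Z$ only through $\alpha_u$. It rests on treating the centered counting process as a martingale, which by Watanabe's theorem [3] amounts to a Poisson model. The true variance depends on the whole spectrum [4]. This raises the question of how far the stated error can be reduced by the most favorable input.

Much is known about the variance for a given spectrum. Integral formulas appear in [4]. Rawat, Morone, Heeger and Martiniani [5] recently obtained a single-integral formula at an arbitrary level, and found both sub-Poissonian and super-Poissonian behavior in parametric examples. Wiener chaos expansions of crossing counts are due to Slud [6] and to Kratz and León [7]. The results closest to ours are those of Lachièze-Rey [8] and of Assaf, Buckley and Feldheim [9]. They use the second chaos to prove that the variance of the number of zeros grows at least linearly unless the signal is a sinusoid. The constant in that statement depends on the spectrum.

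In this paper we bound the variance uniformly over all spectra and at every level, and we show that the dependence on the level has the right order. To our knowledge this extremal problem has not been treated before. No fixed number of chaos terms can solve it. In our example each term of fixed order contributes $O(u^4\log(1/|u|))$ to the variance-to-mean ratio, while the total has order $u^2$.

Section II describes the model and states the variance bounds. Section III proves the lower bounds, and Section IV constructs the matching signals. Section V draws the consequences for local bandwidth estimation. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\xi,\xi_1,\xi_2$ are independent standard normal variables.

## II. Gaussian Signals: The Least Variance Problem

By a *signal* we mean a continuous stationary Gaussian process $Z$ with zero mean, unit variance, covariance $R$ and symmetric spectral measure $S$, whose mean bandwidth $\gamma=(\int\omega^2dS)^{1/2}$ is finite and nonzero. The Rice formula gives the crossing rate

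$$\alpha_u=\frac{\gamma}{\pi}e^{-u^2/2}.$$

We measure the spectral spread by

$$\kappa=\int(|\omega|/\gamma-1)^2\,dS(\omega)\in[0,2),$$

a variant of Vanmarcke's bandwidth parameter [10]. It vanishes only for a sinusoid.

A *weight* is a nonnegative integrable function $\phi$ with finite total variation $V(\phi)$. We write $\hat\phi(k)=\int\phi(t)e^{ikt}dt$, so that $|k\hat\phi(k)|\le V(\phi)$. Let $N_u(\phi)$ be the sum of $\phi$ over the times at which $Z$ crosses $u$ in either direction, and let $N_u(T)$ be the number of crossings in $[0,T]$.

**Theorem 1.** For every signal, level $u$, weight $\phi$ and $0<\delta\le\gamma$,

$$\operatorname{Var}N_u(\phi)\ge c\min(1,u^2+\kappa)\,\alpha_u\,\delta\min_{|k|\le\delta}|\hat\phi(k)|^2. \tag{1}$$

Moreover, for every $T>0$,

$$\operatorname{Var}N_u(T)\ge c\min(1,u^2+\kappa)\,\mathbb EN_u(T). \tag{2}$$

At high levels we can identify the constant.

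**Theorem 2.** There is an absolute constant $u_1>3$ such that, for every signal, every weight and $|u|\ge u_1$,

$$\operatorname{Var}N_u(\phi)\ge\alpha_u\Big[\Big(2-\frac3{|u|}\Big)\|\phi\|_2^2-\frac{V(\phi)^2}{\gamma}\Big]. \tag{3}$$

The next result supplies the matching signals.

**Theorem 3.** For every $u$ there are a covariance $R_u$ and finite constants $A_u,C_u$ such that, for every signal with covariance $R_u(\lambda t)$, $\lambda>0$, and every weight,

$$\sqrt{\operatorname{Var}N_u(\phi)}\le\sqrt{A_u\alpha_u}\,\|\phi\|_2+C_uV(\phi). \tag{4}$$

Here $A_u\le C\min(1,u^2)$, and $A_u\to2$ as $|u|\to\infty$. For $|u|$ at most an absolute constant $u_0>0$ one can take

$$R_u(t)=\cos t\;\exp\big(-2u^2[(1+t^2)^{1/4}-1]\big). \tag{5}$$

Taking $\phi$ to be the indicator of $[0,T]$ gives the order of the least variance-to-mean ratio, also called the Fano factor.

**Corollary 1.** Let

$$F_*(u)=\inf_Z\ \liminf_{T\to\infty}\frac{\operatorname{Var}N_u(T)}{\mathbb EN_u(T)},$$

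where the infimum is over all signals. Then

$$c\min(1,u^2)\le F_*(u)\le C\min(1,u^2),\qquad \lim_{|u|\to\infty}F_*(u)=2.$$

These statements are invariant under time scaling and under $u\mapsto-u$, so we take $u\ge0$ in the proofs. If the count on a unit interval has infinite second moment, then so does $N_u(\phi)$ whenever $\int\phi>0$, and the lower bounds are trivial. We therefore assume that this moment is finite. Then $N_u(\phi)\in L^2$ for every weight, because $\sum_j\sup_{[j,j+1]}\phi\le\|\phi\|_1+V(\phi)$.

## III. Lower Bounds for the Variance of Level Crossings

### A. High Levels

We begin with a strengthening of the classical inequality $\mathbb E|Y_1Y_2|\ge\mathbb E|Y_1|\,\mathbb E|Y_2|$ for centered Gaussian pairs.

**Lemma 1.** There is $c_0>0$ such that every Gaussian pair with means $a,-a$ and common variance $\sigma^2$ satisfies

$$\mathbb E|Y_1Y_2|\ge\frac2\pi(\sigma^2+c_0a^2).$$

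*Proof.* The sum and difference of $Y_1,Y_2$ are independent. Hence $-Y_1Y_2$ has the law of

$$Q(\xi_1,\xi_2)=(a+\sigma_1\xi_1)^2-\sigma_2^2\xi_2^2,\qquad\sigma_1^2+\sigma_2^2=\sigma^2.$$

If $|a|\ge2\sigma$, then $\mathbb EQ\ge a^2-\sigma^2\ge\sigma^2+a^2/2$. We may thus assume $\sigma=1$ and $|a|<2$.

Put $\zeta=\operatorname{sgn}(\xi_1^2-\xi_2^2)$. Since $\mathbb E|\xi_1^2-\xi_2^2|=4/\pi$, symmetry gives $\mathbb E[Q\zeta]=2/\pi$. Therefore

$$\mathbb E|Q|-2/\pi=2\,\mathbb E[|Q|;\,Q\zeta<0].$$

The quadratic $Q(x,x)=a^2+2a\sigma_1x+(2\sigma_1^2-1)x^2$ has a coefficient of modulus at least $|a|/4$. By equivalence of norms on quadratics, $|Q(x,x)|\ge c|a|$ on a subinterval of $[1,2]$ of length $c$. The gradient of $Q$ is bounded on $[0,3]^2$. So $Q$ keeps its sign, and satisfies $|Q|\ge c|a|$, on a strip of width $c|a|$ on each side of that diagonal segment. Since $\zeta$ changes sign across the diagonal, one of the two strips contributes at least $ca^2$. ∎

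*Proof of Theorem 2.* Let $\gamma=1$ and $\alpha=\alpha_u$. Let $M$ be the reduced second factorial moment measure of the crossings. Thus $M(B)$ is the mean number, per unit time, of ordered pairs of distinct crossings with difference in $B$. With $A(t)=\int\phi(s)\phi(s+t)ds$,

$$\operatorname{Var}N_u(\phi)=\alpha A(0)+\int A\,dM-\alpha^2\int A\,dt. \tag{6}$$

Outside a discrete set of $t$, the number $r=R(t)$ satisfies $|r|<1$. Let $(Y_1,Y_2)$ have the law of $(Z'(0),Z'(t))$ given $Z(0)=Z(t)=u$. Gaussian regression gives

$$\mathbb EY_2=-\mathbb EY_1=\frac{uR'}{1+r},\qquad \sigma^2=\operatorname{Var}Y_i=1-\frac{R'^2}{1-r^2},\qquad \operatorname{Cov}(Y_1,Y_2)=-R''-r(1-\sigma^2). \tag{7}$$

We use the lower half of the second-order Rice formula:

$$M(dt)\ge p_2(t)\,dt,\qquad p_2(t)=\frac{e^{-u^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,\mathbb E|Y_1Y_2|. \tag{8}$$

This needs no further regularity. Count pairs of sign changes of $Z-u$ on a grid of mesh $h$, and condition on the values $u+hx_1,u+hx_2$ at the left endpoints of two cells. The difference quotients converge in law to $(Y_1,Y_2)$, and the set of $(x_1,x_2)$ with $x_i(x_i+Y_i)<0$ for $i=1,2$ has area $|Y_1Y_2|$. Fatou's lemma gives (8).

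By Lemma 1,

$$\frac{p_2}{\alpha^2}\ge e^{u^2r/(1+r)}\Big[\sigma^2+(1-\sigma^2)\,c_0u^2\frac{1-r}{1+r}\Big]. \tag{9}$$

We claim that, for $u$ above an absolute constant,

$$\frac{p_2}{\alpha^2}\ge\ell:=1+u^2R+4u^2\big[(R-\tfrac12)_+^3\big]''. \tag{10}$$

Note that $|\ell|\le Cu^2$. There are three cases.

1. Suppose $r\le1/2$. The bracket in (9) is at least 1, so it suffices to show $e^{u^2r/(1+r)}\ge1+u^2r$. For $r\ge0$ use $e^x\ge1+x+x^2/2$ and $u^2\ge3$. For $-u^{-2}<r<0$ compare the series of $-\log(1-u^2|r|)$ and $u^2|r|/(1-|r|)$ term by term. For $r\le-u^{-2}$ the right side is nonpositive.
2. Suppose $r>1/2$ and either $r\le0.99$ or $\sigma^2\ge0.01$. The right side of (9) is at least $0.01e^{u^2/3}$, which exceeds $Cu^2$.
3. Suppose $r>0.99$ and $\sigma^2<0.01$. The bound $|\operatorname{Cov}(Y_1,Y_2)|\le\sigma^2$ gives $R''\le-0.97$, while $R'^2\le0.02$. Hence $[(R-\frac12)^3]''\le-0.6$ and $\ell<0$.

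This proves (10). We next count close pairs. Upcrossings have rate $\alpha/2$. Those not followed by another crossing within unit time start disjoint unit intervals on which $Z\ge u$, so their rate is at most $\mathbb P(\xi\ge u)$. It follows that

$$M([-1,1])\ge\alpha-2\mathbb P(\xi\ge u)\ge\alpha(1-\sqrt{2\pi}/u). \tag{11}$$

The function $A$ satisfies $0\le A\le A(0)=\|\phi\|_2^2$ and

$$A(0)-A(t)=\tfrac12\|\phi-\phi(\cdot+t)\|_2^2\le\tfrac12|t|V(\phi)^2.$$

Also $\int AR\,dt\ge0$, and $A''$ is a measure of total variation at most $V(\phi)^2$. Two integrations by parts give $\int A(\ell-1)dt\ge-u^2V(\phi)^2/2$.

In (6), use (11) on $[-1,1]$ and (10) elsewhere. We obtain

$$\operatorname{Var}N_u(\phi)\ge\alpha\Big(2-\frac{\sqrt{2\pi}}u-Cu^2\alpha\Big)\|\phi\|_2^2-\frac\alpha2(1+u^2\alpha)V(\phi)^2.$$

Since $\alpha=e^{-u^2/2}/\pi$, this implies (3) for large $u$. ∎

### B. A Spectral Formula for the Variance

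For bounded levels we need the chaos expansion of [6], [7] in a form suited to high orders. For a smooth function $f(\vartheta)=\sum_kf_ke^{ik\vartheta}$ put

$$\langle f\rangle=\frac1{2\pi}\int_0^{2\pi}f\,d\vartheta,\qquad\Lambda f=\sum_k|k|f_k,\qquad\|f\|_*=\sum_k(1+|k|)|f_k|.$$

This norm is submultiplicative, and $|\Lambda f|\le\|f\|_*$. Checking on $e^{ik\vartheta}$ with $k$ even shows that, for $\pi$-periodic $f$,

$$\Lambda f=-\,\mathrm{p.v.}\langle f'\cot\vartheta\rangle,\qquad\Lambda(f\sin^2\vartheta)=-\langle f\rangle. \tag{12}$$

Let $\omega_1,\omega_2,\dots$ be independent with law $S$, and let $\rho$ have the chi distribution with $q$ degrees of freedom. For $\gamma\ge1$ define

$$\Sigma_q=\sum_{j\le q}\omega_j,\qquad G(\vartheta)=\prod_{j\le q}(\cos\vartheta+i\omega_j\sin\vartheta),$$

$$w_q(\vartheta)=\mathbb E\big[\operatorname{cs}_q(u\rho\cos\vartheta)\,e^{-(\gamma^2-1)\rho^2\sin^2\vartheta/2}\big],\qquad\Psi_q=\Lambda(w_qG),$$

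where $\operatorname{cs}_q$ is the cosine for even $q$ and the sine for odd $q$.

**Lemma 2.** There are absolute constants $d_q\asymp q^{-3/2}$ such that

$$\operatorname{Var}N_u(\phi)=\int|\hat\phi|^2d\nu,\qquad\nu(B)=\sum_{q\ge1}d_q\,\mathbb E\big[|\Psi_q|^2;\ \Sigma_q\in B\big]. \tag{13}$$

*Proof.* Put $\Gamma(x,y)=(2\pi)^{-1/2}e^{-(u-x)^2/2}\,\mathbb E|\gamma\xi+y|$. For $Y$ in the Gaussian space of $Z$, the function $m(t)=\mathbb E[YZ(t)]$ is $C^1$. The Cameron–Martin theorem and the Rice formula for crossings of a $C^1$ curve [4, Ch. 13] give

$$\mathbb E\big[N_u(\phi)e^{Y-\mathbb EY^2/2}\big]=\int\phi(t)\,\Gamma(m(t),m'(t))\,dt.$$

If the left side is expanded as $\sum_q(K_q,Y^{\otimes q})/q!$ with symmetric $K_q$, the variance is $\sum_{q\ge1}\|K_q\|^2/q!$ [11]. Identifying $Z(t)$ with $e^{i\omega t}\in L^2(S)$, we read off

$$K_q=\hat\phi(\Sigma_q)P_q,\qquad P_q=\prod_{j\le q}(\partial_x+i\omega_j\partial_y)\,\Gamma(0,0).$$

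Let $h(k,l)=e^{-iuk-(k^2+\gamma^2l^2)/2}\prod_j(k+i\omega_jl)$. Fourier inversion in $x$ and the identity $|y|=\pi^{-1}\int(1-\cos ly)l^{-2}dl$ yield the absolutely convergent integral

$$P_q=\frac{i^q}{2\pi^2}\iint\frac{h(k,0)-\frac12[h(k,l)+h(k,-l)]}{l^2}\,dk\,dl.$$

Set $f(\vartheta)=\int_0^\infty h(s\cos\vartheta,s\sin\vartheta)\,ds/s$. The double integral restricted to $|l|>\varepsilon|k|$ equals

$$\frac2\varepsilon[f(0)+f(\pi)]-\int_{|\tan\vartheta|>\varepsilon}\frac{f(\vartheta)}{\sin^2\vartheta}\,d\vartheta.$$

After an integration by parts, this tends to $-2\pi\,\mathrm{p.v.}\langle f'\cot\vartheta\rangle$ as $\varepsilon\to0$.

Only the $\pi$-periodic part of $f$ contributes. It is $M_qw_qG$ for even $q$ and $-iM_qw_qG$ for odd $q$, where $M_q=\int_0^\infty s^{q-1}e^{-s^2/2}ds$. Thus $|P_q|=M_q|\Psi_q|/\pi$. Stirling's formula gives $d_q=M_q^2/(\pi^2q!)\asymp q^{-3/2}$. ∎

### C. Bounded Levels

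In this subsection $\gamma=1$, $u\le u_1$ and $\beta=u^2+\kappa>0$. We must show that $\Psi_q$ is often bounded away from zero while $\Sigma_q$ is small. We first study frequencies that come in opposite pairs, for which $\Sigma_q=0$. A pigeonhole argument then shows that independent frequencies behave in the same way with sufficient probability.

Write $\omega_j=s_j(1+\epsilon_j)$, where $\epsilon_j=|\omega_j|-1$ and $s_j$ is an independent fair sign. Then $\mathbb E\epsilon_j=-\kappa/2$ and $\mathbb E\epsilon_j^2=\kappa$. With $x_j=\omega_j^2-1$, put

$$D_n=\Psi_{2n}(\omega_1,\dots,\omega_n,-\omega_1,\dots,-\omega_n)=\Lambda\Big(w_{2n}\prod_{j\le n}(1+x_j\sin^2\vartheta)\Big).$$

We use two elementary bounds. For $q=2n$ we have $\mathbb E\rho^{2k}\le(2n)^kk!$, so

$$\|w_{2n}-1\|_*\le e^{8nu^2}-1. \tag{14}$$

For a trigonometric polynomial $f$, a contour shift gives

$$\sum_k(1+|k|)^2|f_k|\le C\big\langle|f(\cdot+i)|+|f(\cdot-i)|\big\rangle. \tag{15}$$

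**Lemma 3.** There are absolute constants $\eta,K>0$ such that at least $\eta/\beta$ integers $n\in[1,K/\beta]$ satisfy $\mathbb P(|D_n|\ge\eta)\ge\eta$.

*Proof.* We choose small absolute constants $\tau_0$ and then $\beta_0$. Suppose first that $\beta\le\beta_0$, and consider $n\ge2$ with $\tau=n\beta\le\tau_0$.

*Truncation.* Put $y_j=\min(x_j,1)$ and $z_j=1-1/\max(1,x_j)$, and let

$$F_j=\frac{1+x_j\sin^2\vartheta}{\max(1,x_j)}=1-z_j+y_j\sin^2\vartheta,\qquad\tilde D_n=\Lambda\Big(w_{2n}\prod_{j\le n}F_j\Big).$$

Then $|\tilde D_n|\le|D_n|$. From $x_j=2\epsilon_j+\epsilon_j^2$ one checks, separately for $x_j\le1$ and $x_j>1$, that

$$|y_j|\le3|\epsilon_j|,\qquad|y_j-2\epsilon_j|\le\epsilon_j^2,\qquad2\epsilon_j\ge y_j-y_j^2,\qquad 0\le z_j^2\le z_j\le y_j^2.$$

So $a=\mathbb Ey_1$, $v=\mathbb Ey_1^2$ and $\bar z=\mathbb Ez_1$ satisfy

$$|a|\le2\kappa,\qquad\bar z\le v\le9\kappa,\qquad\kappa\le|a|+v. \tag{16}$$

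For $|\operatorname{Im}\vartheta|\le1$ these bounds give $\mathbb E|F_j(\vartheta)|^4\le1+C\beta$. By (14) and (15),

$$\mathbb E\tilde D_n^4\le C. \tag{17}$$

*Variance.* Let $h=w_{2n}(\mathbb EF_1)^{n-1}$, so that $\|h-1\|_*\le C\tau$. By (12),

$$\mathbb E[\tilde D_n\mid\omega_1]=(1-z_1)\Lambda h-y_1\langle h\rangle.$$

Here $\Lambda h=O(\tau)$ and $\langle h\rangle=1+O(\tau)$. The standard deviation of this variable is therefore at least $\sqrt v/2-|a|$. The $n$ centered conditional expectations are mutually orthogonal projections of $\tilde D_n$, whence

$$(\mathbb E\tilde D_n^2)^{1/2}\ge\sqrt n\,(\sqrt v/2-2\beta). \tag{18}$$

*Mean.* Put $J(s)=\Lambda\big(w_{2n}(1+s\sin^2\vartheta)^n\big)$ and $a_1=a/(1-\bar z)$. Then $\mathbb E\tilde D_n=(1-\bar z)^nJ(a_1)$, with $(1-\bar z)^n\ge c$ and $|a_1|\le4\beta$. For $|s|\le4\beta$, (12) gives

$$J'(s)=-n\big\langle w_{2n}(1+s\sin^2\vartheta)^{n-1}\big\rangle\in[-2n,-n/2].$$

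Using $\mathbb E\rho^2=2n$ and $\mathbb E\rho^4=4n(n+1)$, we expand in the norm $\|\cdot\|_*$:

$$w_{2n}\Big(\frac{1-u^2\sin^2\vartheta}{1-u^2}\Big)^n=1+nu^4\cos^2\vartheta-\frac{n(n+1)}3u^4\cos^4\vartheta+O(n^3u^6).$$

Since $\Lambda\cos^2\vartheta=1$ and $\Lambda\cos^4\vartheta=3/2$,

$$J(-u^2)=-(1-u^2)^n\big[\tfrac12n(n-1)u^4+O(n^3u^6)\big].$$

Its modulus lies between $n^2u^4/8$ and $n^2u^4$. With $\Delta=|a_1+u^2|$ we conclude that

$$|J(a_1)|\ge\max\big(n\Delta/2-n^2u^4,\ n^2u^4/8-2n\Delta\big). \tag{19}$$

*Choice of $n$.* Let $c_1=\tau_0/1000$.

- If $v\ge c_1\beta$, use (18) with $\tau\in[\tau_0/2,\tau_0]$.
- If $\Delta\ge c_1\beta$, use the first term of (19) with $\tau\in[c_1/8,c_1/4]$.
- Otherwise (16) gives $\beta\le2u^2+\Delta+v$, so $u^2\ge\beta/3$. Use the second term of (19) with $\tau\in[\tau_0/2,\tau_0]$.

If $\beta_0$ is small, each case gives $\mathbb E\tilde D_n^2\ge c$ for at least $c/\beta$ values of $n$. The Paley–Zygmund inequality and (17) finish the proof for $\beta\le\beta_0$.

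Now let $\beta_0<\beta\le u_1^2+2$. One good value $n\in\{1,2\}$ suffices. Differentiating $\Gamma$ and writing $b_j=x_j+u^2$, we find

$$|D_1|=e^{-u^2/2}|b_1|,\qquad|D_2|=e^{-u^2/2}\big|u^4+(1-u^2)(b_1+b_2)+b_1b_2/2\big|.$$

If $u^2\le\beta_0/16$, then $\mathbb E\epsilon_1\le-\beta_0/4$. As $\epsilon_1\ge-1$, the event $\epsilon_1\le-\beta_0/8$ has probability at least $\beta_0/8$. On it $x_1\le\epsilon_1$ and $b_1\le-\beta_0/16$, so $n=1$ works.

If $u^2>\beta_0/16$, there is an absolute $c_2>0$ such that $|D_2|\ge c$ whenever $|b_1|,|b_2|\le c_2$. Take $n=2$ if $\mathbb P(|b_1|\le c_2)\ge1/2$, and $n=1$ otherwise. ∎

**Lemma 4.** For each $n$ given by Lemma 3 and $0<\delta\le1$,

$$\mathbb E\big[|\Psi_{2n}|^2;\ |\Sigma_{2n}|\le\delta\big]\ge c\,\delta\,n^{-1/2}.$$

*Proof.* For $\omega=(\omega_1,\dots,\omega_n)$ put $m=\sum_{j\le n}s_j$. Then $G=e^{im\vartheta}H_\omega$, where

$$H_\omega(\vartheta)=\prod_{j\le n}\Big(1+\frac{\epsilon_j}2(1-e^{-2is_j\vartheta})\Big).$$

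For $|\operatorname{Im}\vartheta|\le1$ we have $\mathbb E|H_\omega(\vartheta)|^2\le(1+C\kappa)^n\le C$. Also $\mathbb Em^2=n$ and $\mathbb E(\Sigma_n-m)^2=n\kappa\le K$. By (15) and Markov's inequality there is an absolute $L$ such that, with probability at least $\eta/2$,

$$|D_n|\ge\eta,\qquad|m|\le L\sqrt n,\qquad|\Sigma_n-m|\le L,\qquad\sum_k(1+|k|)^2|(H_\omega)_k|\le L.$$

The last condition confines $H_\omega$ to a fixed set that is totally bounded in $\|\cdot\|_*$. Given a small absolute $c_3$, we can thus split this event into at most $C\sqrt n/\delta$ cells with the following properties. On each cell $m$ is constant, $\Sigma_n$ varies by at most $\delta$, and $H_\omega$ varies by at most $c_3$ in norm.

By the Cauchy–Schwarz inequality, two independent copies $\omega,\omega'$ fall in a common cell with probability at least $c\delta/\sqrt n$. The vector $(\omega,-\omega')$ has law $S^{\otimes2n}$. When the copies share a cell, its sum has modulus at most $\delta$, and

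$$\Psi_{2n}(\omega,-\omega')=\Lambda\big(w_{2n}H_\omega\overline{H_{\omega'}}\big).$$

This differs from $D_n(\omega)$ by at most $\|w_{2n}\|_*Lc_3$. By (14), the difference is at most $\eta/2$ when $c_3$ is small. ∎

*Proof of Theorem 1.* Let $\gamma=1$. By (13), inequality (1) follows from

$$\nu([-\delta,\delta])\ge c\min(1,u^2+\kappa)\,\alpha_u\delta,\qquad0<\delta\le1. \tag{20}$$

If $u\le u_1$ and $\beta>0$, we sum over the integers of Lemma 3 and apply Lemma 4:

$$\nu([-\delta,\delta])\ge c\delta\sum_nn^{-2}\ge c\delta\,\frac\eta\beta\Big(\frac\beta K\Big)^2\ge c\delta\beta.$$

If $u>u_1$, let $\phi_0$ be the Fejér probability density with spectrum in $[-1,1]$, and apply Theorem 2 to $\phi(t)=\phi_0(\delta t)$. This gives

$$\delta^{-2}\nu([-\delta,\delta])\ge\operatorname{Var}N_u(\phi)\ge\alpha_u\big(\|\phi_0\|_2^2/\delta-V(\phi_0)^2\big).$$

Hence (20) holds for $\delta$ below an absolute constant, and by monotonicity for all $\delta\le1$.

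For $T\ge1$, (2) is (1) with $\delta=1/T$. For $T<1$ the count is an integer with mean $\alpha_uT\le1/\pi$, so its variance is at least $\alpha_uT(1-1/\pi)$. ∎

## IV. Signals with Nearly Least Variance

We now prove Theorem 3. All covariances used here are smooth, so the counts have finite second moments [12]. For $u=0$ the signal (5) is a sinusoid. Its crossings form a lattice of spacing $\pi$, and $|N_0(\phi)-\pi^{-1}\int\phi|\le V(\phi)$. Thus (4) holds with $A_0=0$.

Let $0<u\le u_0$, with $u_0$ small, and put

$$g(t)=2[(1+t^2)^{1/4}-1],\qquad\Phi(t)=e^{-u^2g(t)}.$$

We have $\Phi(t)=\mathbb Ee^{-Yt^2}$, where $Y\ge0$ is infinitely divisible, without drift, and has Lévy density $c_4u^2y^{-5/4}e^{-y}$ for an absolute $c_4>0$. So $\Phi$ is the characteristic function of $\sqrt{2Y}\,\xi$, and (5) is a covariance.

In this section $\epsilon_j$ denotes independent copies of $\sqrt{2Y}\,\xi$. The frequencies are $\omega_j=s_j+\epsilon_j$ with independent fair signs $s_j$, and

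$$\mathbb E\epsilon_j^2=u^2,\qquad\mathbb E\epsilon_j^4\le Cu^2,\qquad\gamma^2=1+u^2. \tag{21}$$

With probability at least $cu^2$, the variable $Y$ has exactly one jump in $[1,2]$ and its other jumps sum to at most 1. Consequently

$$S(d\omega)\ge cu^2\,d\omega\quad\text{on }[0,1]. \tag{22}$$

The signal is tuned so that $\pi\alpha_u=\sqrt{1+u^2}\,e^{-u^2/2}$ equals the carrier frequency up to $O(u^4)$. Informally, the crossings lost when the envelope drops below $u$ are replaced on average by crossings due to the spectral tails. We split the series (13) according to the size of $\tau=qu^2$.

### A. Low Orders

Let $\tau\le1$. The measure $\mathbb E[|\Psi_q|^2;\Sigma_q\in\cdot\,]$ has an integrable Fourier transform, and so a bounded continuous density $f_q$. We shall prove that

$$f_q(0)\le Cq^{-1/2}\tau^2\log(2/\tau). \tag{23}$$

Condition on the signs and put $m=\sum_{j\le q}s_j$. For a polynomial $P(\epsilon_1,\dots,\epsilon_q)$ define

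$$|P|_m^2=\frac1{2\pi}\int e^{itm}\,\mathbb E\big[|P|^2e^{it\sum_j\epsilon_j}\big]dt.$$

This is the density at $-m$ of $\mathbb E[|P|^2;\sum_j\epsilon_j\in\cdot\,]$. Thus $|\cdot|_m$ is a seminorm that vanishes on $m+\sum_j\epsilon_j$, and $f_q(0)$ is the average of $|\Psi_q|_m^2$ over the signs.

**Lemma 5.** Let $P=\sum_{|I|\ge d}p_I\prod_{j\in I}\epsilon_j$, where $I\subset\{1,\dots,q\}$ and $|p_I|\le1$. For $d=0,1,2$, the quantity $e^{|m|/2}|P|_m^2$ is at most $C\tau^{-2}$, $C\tau$ and $C\tau^2$, respectively.

*Proof.* For $t=x+iy$ with $|y|\le1/2$, the function $g$ is analytic and

$$\operatorname{Re}g\ge|x|^{1/2}-2,\qquad|g'|\le C(1+|x|)^{-1/2},\qquad|g''|\le C(1+|x|)^{-3/2}.$$

Move the contour to $y=\frac12\operatorname{sgn}m$, which produces the factor $e^{-|m|/2}$. A pair of subsets $I,J$ contributes at most

$$|\Phi|^q\,|\Phi'/\Phi|^{|I\triangle J|}\,|\Phi''/\Phi|^{|I\cap J|}$$

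to the rest of the integrand. There are at most $q^{a+b+k}/(a!\,b!\,k!)$ pairs with $|I\setminus J|=a$, $|J\setminus I|=b$ and $|I\cap J|=k$. Put $\chi=q|\Phi'/\Phi|+(q|\Phi''/\Phi|)^{1/2}$. Then

$$\chi^2\le C\tau(1+|x|)^{-3/2}+C\tau^2(1+|x|)^{-1}\le C.$$

Since $a+b+2k\ge2d$, the sum over all pairs is at most $C\chi^{2d}e^{-\tau\sqrt{|x|}}$. Integration in $x$ gives the three bounds. ∎

Each factor of $G$ equals $e^{is_j\vartheta}+i\epsilon_j\sin\vartheta$. The coefficients of $\Psi_q$ are therefore

$$p_I=\Lambda\Big(w_q\,(i\sin\vartheta)^{|I|}\,e^{i(m-\sum_{j\in I}s_j)\vartheta}\Big).$$

For $|I|\ge2$, (12) gives $|p_I|\le1$. These terms together have squared seminorm at most $C\tau^2e^{-|m|/2}$. It remains to treat the affine part. It is linear in $w_q$, and its coefficients are at most $C(1+|m|)\|w_q\|_*$.

*Odd $q$.* Here $\|w_q\|_*\le C\,\mathbb E[u\rho\,e^{Cu^2\rho^2}]\le C\sqrt\tau$ and $m\ne0$. We may replace the constant term $p_\emptyset$ by $-p_\emptyset\sum_j\epsilon_j/m$ without changing the seminorm. Lemma 5 with $d=1$ then bounds the squared seminorm by $C\tau^2(1+m^2)e^{-|m|/2}$.

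*Even $q$.* Since $\gamma^2-1=u^2$, the first-order term of $w_q$ is $-\frac\tau2(\cos^2\vartheta+\sin^2\vartheta)$, which is constant. This is where the tuning is used. Thus

$$\|w_q-(1-\tau/2)\|_*\le C\,\mathbb E[u^4\rho^4e^{Cu^2\rho^2}]\le C\tau^2.$$

By Lemma 5 with $d=0$, the affine part due to this remainder has squared seminorm at most $C\tau^2(1+m^2)e^{-|m|/2}$. The constant contributes $(1-\tau/2)L$, where

$$L=|m|+\frac12\sum_js_j\epsilon_j\big(|m|-|m-2s_j|\big).$$

If $m\ne0$, then $|m|\ge2$ and $L=\operatorname{sgn}(m)(m+\sum_j\epsilon_j)$, so $|L|_m=0$. If $m=0$, then $L=-\sum_js_j\epsilon_j$ and $\sum_{j\ne k}s_js_k=-q$. Hence

$$2\pi|L|_0^2=-q\int(\log\Phi)''\Phi^q\,dt=\tau\int g''e^{-\tau g}dt=\tau^2\int g'^2e^{-\tau g}dt\le C\tau^2\log(2/\tau).$$

Each value of $m$ has probability at most $Cq^{-1/2}$. Summing over $m$ proves (23).

The density $f=\sum_{q\le u^{-2}}d_qf_q$ therefore satisfies

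$$f(0)\le Cu^4\sum_{q\le u^{-2}}\log\frac2{qu^2}\le Cu^2.$$

As $f$ is bounded and continuous, $f(k)\le Cu^2+C_uk^2/(1+k^2)$. The low orders thus contribute at most $Cu^2\|\phi\|_2^2+C_uV(\phi)^2$ to the variance.

### B. High Orders

Let $\tau>1$. We rescale time by $\gamma_0=\sqrt{1+u^2}$, so that $\gamma=1$ and $\omega_j=(s_j+\epsilon_j)/\gamma_0$. This preserves each chaos component and changes $\|\phi\|_2$ by a bounded factor. Now $w_q(\vartheta)=v(\cos\vartheta)$ with $|v|\le1$ and $|v'|\le\sqrt\tau$.

Let $G_j$ be $G$ with its $j$-th factor omitted, and let $x_j=\omega_j^2-1$. Direct differentiation gives

$$G'=i\Sigma_qG+\sin\vartheta\sum_jx_jG_j.$$

By (12), $\Psi_q=U_1-U_2-i\Sigma_qU_3$, where

$$U_1=\langle v'(\cos\vartheta)\cos\vartheta\,G\rangle,\qquad U_2=\sum_jx_j\langle w_q\cos\vartheta\,G_j\rangle,\qquad U_3=\mathrm{p.v.}\langle w_qG\cot\vartheta\rangle.$$

The last term corresponds to a time derivative. A related removal of a derivative is used for zeros in [9].

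We have $\mathbb E[G(\vartheta)\overline{G(\vartheta')}]=\cos^q(\vartheta-\vartheta')$. The Fourier coefficients of this function are binomial probabilities, so for bounded $h$,

$$\mathbb E|\langle hG\rangle|^2\le Cq^{-1/2}\sup|h|^2. \tag{24}$$

For the same reason,

$$\mathbb E|U_3|^2\le\sup_{k\equiv q\ (2)}\big|\mathrm{p.v.}\langle w_qe^{ik\vartheta}\cot\vartheta\rangle\big|^2\le C\log^2(2\tau).$$

For the last step, integrate over $|\vartheta|\le\pi/2$ and use $|w_q(\vartheta)-w_q(0)|\le\min(2,\sqrt\tau|\vartheta|)$ together with the boundedness of the Dirichlet integrals. Since $|k\hat\phi(k)|\le V(\phi)$, the terms $\Sigma_qU_3$ contribute at most $CV(\phi)^2\sum_qq^{-3/2}\log^2(2q)\le CV(\phi)^2$.

Let $\mathcal H\subset L^2(S)$ be the span of the orthonormal pair $1,\omega$. Let $\lambda(t)$ be the norm of the compression to $\mathcal H$ of multiplication by $e^{it\omega}$.

**Lemma 6.** For all $t$, $\lambda(t)\le\exp\big(-cu^2\min(t^6,|t|^{1/2})\big)$.

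*Proof.* Put $s=t/\gamma_0$. Since $g'$ and $g''$ are bounded, the matrix of the compression is

$$\Phi(s)\left[\begin{pmatrix}\cos s&i\sin s\\ i\sin s&\cos s\end{pmatrix}+O(u^2)\right].$$

Hence $\lambda(t)\le e^{-u^2(g(s)-C)}$, which suffices for $|t|\ge t_0$ with $t_0$ absolute.

For $|t|\le t_0$, choose unit vectors $h_1=a+b\omega$ and $h_2$ in $\mathcal H$ with $(e^{it\omega}h_1,h_2)=\lambda(t)$. Put $y(\omega)=e^{it\omega}h_1-h_2$. By (22),

$$2(1-\lambda(t))=\int|y|^2dS\ge cu^2\int_0^{1/2}|y|^2d\omega.$$

The function $y$ solves $\partial_\omega^2(\partial_\omega-it)^2y=0$. By compactness in $t$ and in the normalized initial data, the last integral is at least $c\max_{0\le k\le3}|y^{(k)}(0)|^2$. Finally,

$$y''(0)=2itb-t^2a,\qquad y'''(0)-ity''(0)=-t^2b.$$

As $|a|^2+|b|^2=1$, that maximum is at least $ct^6$. ∎

The function $x=\omega^2-1$ is orthogonal to $\mathcal H$. From $x_j=(2s_j\epsilon_j+\epsilon_j^2-u^2)/\gamma_0^2$, (21) and $|\Phi'|\le Cu^2$, we obtain

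$$\mathbb Ex^2\le Cu^2,\qquad|\mathbb E[x\,e^{it\omega}]|+|\mathbb E[x\,\omega e^{it\omega}]|\le Cu^2. \tag{25}$$

Now $U_1\in\mathcal H^{\otimes q}$, and each average in $U_2$ belongs to $\mathcal H^{\otimes(q-1)}$. Operator norms multiply under tensor products, so (24) gives

$$\big|\mathbb E[|U_1|^2e^{it\Sigma_q}]\big|\le Cq^{-1/2}\tau\lambda(t)^q.$$

In the corresponding double sum for $U_2$, (24) and (25) bound each diagonal term by $Cq^{-1/2}u^2\lambda(t)^{q-1}$. Each off-diagonal term is at most $Cq^{-1/2}u^4\lambda(t)^{q-2}$ and vanishes at $t=0$. The Fourier transform of a positive measure is bounded by its value at zero. Hence, for $k=1,2$,

$$\big|\mathbb E[|U_k|^2e^{it\Sigma_q}]\big|\le Cq^{-1/2}\min\big(\tau,\ \tau^2\lambda(t)^{q-2}\big).$$

Use the first bound for $|t|\le\tau^{-1/7}$, and the second bound with Lemma 6 elsewhere. The integral over $t$ is at most $Cq^{-1/2}\tau^{6/7}$. This also bounds the density of $\mathbb E[|U_k|^2;\Sigma_q\in\cdot\,]$. The total contribution of $U_1$ and $U_2$ to (13) is therefore at most

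$$C\|\phi\|_2^2\sum_{q>u^{-2}}q^{-2}(qu^2)^{6/7}\le Cu^2\|\phi\|_2^2.$$

Since $\alpha_u\ge c$, Sections IV-A and IV-B prove (4) for $0<u\le u_0$ with $A_u=Cu^2$.

### C. The Remaining Levels

For $u>u_0$ we use the classical fact that two nearby upcrossings of a high level are rare (see [13]). We include the short estimate.

Fix a $C^\infty$ covariance with $\gamma=1$ and support in $[-L,L]$. The pair density $p_2^+$ of upcrossings is given by (8) with $Y_1^+Y_2^+$ in place of $|Y_1Y_2|$ [4], [13]. It equals $\alpha_u^2/4$ for $|t|>L$.

For $0<t\le t_1$, with $t_1$ small and fixed, (7) gives $\sigma\le Ct$ and $-Cut\le\mathbb EY_2\le-cut$. The Cauchy–Schwarz inequality then yields $\mathbb E[Y_1^+Y_2^+]\le Ct^2e^{-cu^2}$. For $t_1\le t\le L$ we have $|R(t)|\le1-c$ and $\mathbb E|Y_1Y_2|\le C(1+u^2)$. In both ranges $p_2^+\le C\alpha_ue^{-cu^2}$.

The analogue of (6) for the weighted upcrossing count $N_u^+(\phi)$ now gives

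$$\operatorname{Var}N_u^+(\phi)\le\big(\tfrac12+Ce^{-cu^2}\big)\alpha_u\|\phi\|_2^2.$$

Upcrossings and downcrossings alternate, so $|N_u(\phi)-2N_u^+(\phi)|\le V(\phi)$. Thus (4) holds with $A_u=2+Ce^{-cu^2}$, and Theorem 3 is proved. ∎

## V. Limits of Kernel Estimation of Local Bandwidth

Let $X(t)=Z(\theta(t))$, where $\Omega=\theta'$ is positive and $C^2$ on $[0,T]$. Let $t_k$ be the times in $[0,T]$ at which $X$ crosses $u$. The estimate of [1] is

$$\widehat\Omega(t)=\frac1{\alpha_u}\sum_kW\,b(W(t-t_k)).$$

We take $b$ to be an even probability density of bounded variation with $B_2=\int x^2b(x)dx<\infty$, and we put $B_1=\int b^2$. For bandlimited densities, bounded variation follows from Bernstein's inequality. The variance term stated in [1, Theorem 1] is

$$v_0=WB_1\Omega(t)/\alpha_u.$$

Fix $\Omega$, $b$, $u$ and $t\in(0,T)$. Call a sequence of signals and smoothing parameters *admissible* if $W\to\infty$ and $W/\alpha_u\to0$. The shape of the spectrum may change arbitrarily along the sequence.

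**Theorem 4.**

(a) Let $u\ne0$ and $\Omega''(t)\ne0$, and put

$$\mathcal E=\Big(\frac{\min(1,u^2)\,\Omega(t)}{\alpha_u}\Big)^{4/5}|\Omega''(t)|^{2/5}.$$

Every admissible sequence satisfies

$$\liminf\ \mathbb E[\widehat\Omega(t)-\Omega(t)]^2/\mathcal E\ge c.$$

Time scalings of the signal of Theorem 3, with a suitable choice of $W$, satisfy

$$\limsup\ \mathbb E[\widehat\Omega(t)-\Omega(t)]^2/\mathcal E\le C(B_1^2B_2)^{2/5}.$$

(b) If $|u|\ge u_1$, every admissible sequence satisfies $\liminf\operatorname{Var}\widehat\Omega(t)/v_0\ge2-3/|u|$.

(c) If $u=0$, a sinusoidal input and $W=\alpha_0^{1/3}$ give mean squared error $O(\alpha_0^{-4/3})$.

*Proof.* We have $\widehat\Omega(t)=N_u(\phi)/\alpha_u$, where $\phi(\theta(x))=Wb(W(t-x))$ for $x\in[0,T]$ and $\phi=0$ elsewhere. A change of variables, Taylor's formula and dominated convergence give

$$\mathbb E\widehat\Omega(t)=\int\phi=\Omega(t)+\tfrac12B_2\Omega''(t)W^{-2}+o(W^{-2}),$$

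$$\|\phi\|_2^2\sim WB_1\Omega(t),\qquad V(\phi)\le WV(b).$$

None of these quantities depends on $Z$. Parts (b) and (c) now follow from (3) and (4).

Inequality (4) also gives $\limsup\operatorname{Var}\widehat\Omega(t)/v_0\le A_u$. Balancing variance and squared bias proves the upper bound in (a).

For the lower bound, note that $|\hat\phi(Wk)|\to\Omega(t)|\hat b(k\Omega(t))|$ uniformly for bounded $k$, and that $\hat b(k)\ge1/2$ for $|k|\le B_2^{-1/2}$. Put $W_1=W/\sqrt{B_2}$ and apply (1) with $\delta=W_1/\Omega(t)$, which is eventually less than $\gamma$. Eventually

$$\mathbb E[\widehat\Omega(t)-\Omega(t)]^2\ge c\,\frac{\min(1,u^2)\,\Omega(t)\,W_1}{\alpha_u}+c\,\frac{\Omega''(t)^2}{W_1^4}.$$

The minimum of the right side over $W_1$ is at least $c\,\mathcal E$. ∎

At a small nonzero level, the error stated in [1] can thus be reduced by a factor of order $|u|^{8/5}$. No other Gaussian input or fixed nonnegative kernel of the above class gives a better order. By part (b), the variance term $v_0$ is too small at high levels for every input.

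## VI. Concluding Remarks

We have determined, up to absolute constants, how regular the crossings of a given level by a stationary Gaussian signal can be, and what this allows for the kernel estimate of local bandwidth. We have not shown that $F_*(u)/u^2$ converges as $u\to0$, nor found the levels at which $F_*(u)$ exceeds the Poisson value 1. The lower bounds cover bandlimited inputs, but our matching signals for $u\ne0$ are not bandlimited. Theorem 4 concerns the kernel estimate at one level, and makes no claim about nonlinear estimates or about combinations of several levels.
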